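# Conics at Infinity and Polynomial Integer Minimization in the Plane up to Degree Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a polynomial of degree at most five over the integer points of a planar region that is described by linear and quadratic inequalities and may be unbounded. We prove that the decision problem is decidable, and in fact NP-complete, although every solution can have exponentially many digits. The objective is unbounded exactly when it is unbounded on the feasible integer points of a ray, parabola or hyperbola of polynomial size. Over planar polyhedra, finite optimal values have polynomial size. There, unboundedness can be tested in polynomial time in degree four, while in degree five it is in NP and is NP-hard under randomized reductions. Finally, any algorithm for degree six, or for two cubic inequalities together with linear ones, would compute a Diophantine approximation constant of every real cubic irrational, a task for which we know no method.

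## 1 Introduction

We are concerned with

$$\min\{f(z): z\in S\cap\mathbb Z^n\},\tag{1}$$

where $f$ is a polynomial of fixed degree with integer coefficients. The set $S$ is a rational polyhedron or, more generally, a *quadratic region*: a Boolean combination of sign conditions on any number of integer polynomials of degree at most two. All data are encoded in binary. The *threshold problem* asks whether some $z\in S\cap\mathbb Z^n$ has $f(z)\le\omega$, for a given $\omega\in\mathbb Z$. The *unboundedness problem* asks whether the infimum in (1) is $-\infty$.

**Negative results.** Manders and Adleman [15] proved that it is NP-complete to decide whether $x^2-a-by=0$ has an integer solution in a given rectangle. Hence the threshold problem is NP-hard in the plane for quartic objectives [4], and also for two quadratic inequalities together with linear ones. For quartics over polyhedra it is undecidable in 58 variables [11]. Without a degree restriction five variables suffice, by work of Sun and Xie reported in [20]. Wei [21] proved NP-hardness for cubics in three nonnegative variables.

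**Positive results.** Over polyhedra of fixed dimension, (1) is solvable in polynomial time for linear [14], convex [12] and quadratic objectives (see [1, 21]). The quadratic case is in NP in variable dimension [6]. Unboundedness and solution sizes for cubics are studied in [3, 5]. In the plane, Del Pia, Hildebrand, Weismantel and Zemmer [7] gave polynomial-time algorithms for cubics over arbitrary polyhedra, and for homogeneous polynomials over bounded ones.

They also identified a difficulty in degree four. For $N=5^{2k+1}$, every minimizer of $(x^2-Ny^2)^2$ over the positive integers has exponentially many digits. So one cannot place the problem in NP by guessing a solution. To our knowledge, it was not known whether the quartic threshold problem on an unbounded planar polyhedron is decidable at all.

We settle degrees four and five. The table gives the status for planar polyhedra, with new results in bold.

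| degree of $f$ | threshold problem | unboundedness problem |
|---|---|---|
| $\le 3$ | P [7] | P [7] |
| $4$ | NP-hard, **in NP** | **P** |
| $5$ | NP-hard, **in NP** | **in NP, NP-hard under randomized reductions** |
| $\ge 6$ | NP-hard; see **Theorem 1.3** | see **Theorem 1.3** |

### Main results

**Theorem 1.1 (Quintic minimization).** *Let $f\in\mathbb Z[x,y]$ have degree at most five, and let $S\subseteq\mathbb R^2$ be a quadratic region.*

1. *The threshold problem and the unboundedness problem are in NP. In particular, the threshold problem is NP-complete.*
2. *Problem (1) is unbounded if and only if $f\to-\infty$ along an unbounded arc in $S$ that contains infinitely many integer points and lies on a rational line, parabola or hyperbola of polynomial size.*
3. *If only finitely many $z\in S\cap\mathbb Z^2$ satisfy $f(z)\le\omega$, then all of them have polynomial size.*
4. *If $S$ is a polyhedron and the optimal value is finite, then this value has polynomial size. It is attained at a point of polynomial size, or at all of the infinitely many integer points on an arc of a rational hyperbola of polynomial size.*

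Part 4 gives a short description of optimal solutions even when none can be written down. Part 2 complements a theorem of Del Pia [5], who showed that neighborhoods of rays certify unboundedness up to degree three but fail for planar quartics. Parabolas are needed for $(y-x^2)^2-x$, and hyperbolas for $(y^2-2x^2)^2-x$. No conic works for the sextic $(y-x^3)^2-x$.

**Theorem 1.2 (Unboundedness).** *Over rational polyhedra in the plane, the unboundedness problem is*

1. *solvable in polynomial time when $\deg f\le4$;*
2. *NP-hard under zero-error randomized reductions when $\deg f=5$, even for $S=\{x\ge0\}$.*

For a real number $\alpha$, let $x$ range over the positive integers and put

$$m(\alpha)=\inf_x\, x\operatorname{dist}(x\alpha,\mathbb Z),\qquad m_\infty(\alpha)=\liminf_{x\to\infty}\, x\operatorname{dist}(x\alpha,\mathbb Z).$$

**Theorem 1.3 (Degree six).** *The following hold uniformly in a real cubic irrational $\alpha$.*

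1. *If integer feasibility is decidable for planar polyhedra with one additional sextic inequality, or with two additional cubic inequalities, then $m(\alpha)$ is computable to any precision.*
2. *In the sextic case, one can also compute $C>0$ such that $|\alpha-y/x|\ge Cx^{-5/2}$ for all integers $y$ and $x\ge1$.*
3. *If unboundedness is decidable for sextics over planar polyhedra, then $m_\infty(\alpha)$ is computable to any precision.*

We know no method for any of these three tasks. For example, Feldman's effective exponent [8] for general cubic irrationals is only slightly below $3$. Theorem 1.3 is an obstacle to extending our algorithm; it is not a proof of undecidability. Together with [7] and [15], the theorems cover every pair of degree bounds.

**Corollary 1.4.** *Fix $1\le e\le d$. Consider integer feasibility of planar systems $f_1\le0,\dots,f_m\le0$ with $\deg f_1\le d$ and $\deg f_i\le e$ for $i\ge2$.*

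1. *If $d\le3$ and $e=1$, the problem is in P.*
2. *In all other cases with $d\le5$ and $e\le2$, it is NP-complete.*
3. *If $d\ge6$ or $e\ge3$, its decidability would make $m(\alpha)$ computable for all real cubic irrationals.*

An equation of degree three or more counts as two inequalities, so it falls under item 3.

**Corollary 1.5 (Low rank).** *Consider $\min\{f(Wz):z\in P\cap\mathbb Z^n\}$, where $\deg f\le 5$, $W\in\mathbb Z^{2\times n}$, $P$ is a rational polyhedron, and $n$ is part of the input. The threshold and unboundedness problems are in NP, and finite optimal values have polynomial size.*

**Approach.** As in [7], we divide the plane along a half-integer level curve of $f$. Far from the origin, each cell lies between two branches. If two branches stay close in a way that no rational conic explains, their conjugates force the degree to be at least six. So every cell either contains the far ends of a large family of conics, or has all its distant integer points on conics of polynomial size. Lagarias's certificates for binary quadratic equations [13] then apply.

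The use of Puiseux series at infinity goes back to Runge [18]. Xiao and Yamagishi [22] analyzed bivariate quartics through their leading forms, to show that their value set is never $\mathbb Z_{\ge0}$. The form of Theorem 1.3 follows the hardness results of Ouaknine and Worrell [16] for linear recurrences.

## 2 Tools

We assume that $f$ is nonconstant. A constant objective reduces to the two objectives $\pm x$ with $\omega=0$. Let $h$ be the homogeneous part of $f$ of highest degree.

**Definition 2.1.** The polynomial $f$ is *tame* if every real linear factor of $h$ has multiplicity

- at most $5$, if its slope is rational or infinite;
- at most $3$, if its slope is a quadratic irrational;
- exactly $1$ otherwise.

A slope of algebraic degree $k$ and multiplicity $\mu$ requires $k\mu\le\deg f$. Hence every polynomial of degree at most five is tame. Tameness is preserved by unimodular changes of coordinates. We prove Theorem 1.1 for tame polynomials of any fixed degree, apart from the NP-hardness, which is known.

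### 2.1 Size bounds

Let $L$ be the input size. "Bounded", applied to a degree or a number of variables, means bounded in terms of $\deg f$.

A real number is *small* if it is a root of a nonzero integer polynomial of bounded degree whose coefficients have $L^{O(1)}$ bits. Small numbers have absolute value at most $2^{L^{O(1)}}$. A bounded number of field operations and conjugations preserves smallness. A nonempty open interval with small or infinite endpoints contains at least two small rationals.

A set or function is *definable* if it is given by a first-order formula over $\mathbb R$ of length $L^{O(1)}$, with bounded degrees and a bounded number of variables and quantifiers. Boundedly many small parameters are allowed. Quantifier elimination [2, Chapter 14] gives the following.

**Lemma 2.2 (Size Lemma).** *Sentences of this kind can be decided in polynomial time. A definable subset of $\mathbb R$ is a finite union of points and intervals with small or infinite endpoints, and these can be computed in polynomial time. In particular, finite limits, infima and suprema of definable functions are small.*

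The bounds depend only on the length and format of the formula. They are therefore uniform over parameters of a given size.

### 2.2 Pencils of conics

**Definition 2.3.** A *pencil* is a pair of functions $(\tau,q)$ that has one of the following forms after a unimodular change of coordinates.

- *Linear:* $\tau=y$ and $q=x$.
- *Parabolic:* $\tau=x$ and $q=y-\kappa x^2-bx$, where $\kappa,b\in\mathbb Q$ and $\kappa>0$.
- *Hyperbolic:* $\tau=u'/(\alpha-\alpha')$ and $q=uu'$, where
$$u=y-\alpha x-\beta,\qquad u'=y-\alpha'x-\beta'.$$
Here $\alpha$ is a real quadratic irrational, $\beta\in\mathbb Q(\alpha)$, and primes denote conjugates.

Its *arcs* are the curves $\Gamma_c=\{q=c,\ \tau>0\}$. A *tail* of $\Gamma_c$ is a set $\Gamma_c\cap\{\tau\ge T\}$. A pencil is small if all its data, including the change of coordinates, are small. An arc is small if, in addition, $c$ is a small rational.

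In each case $q\in\mathbb Q[x,y]$ and $\tau$ is affine. On every line $\tau=t>0$, the function $q$ is affine and nonconstant. Thus $(\tau,q)$ are coordinates on the half-plane $\tau>0$.

**Lemma 2.4 (Expansion Lemma).** *On $\{\tau>0\}$, every $g\in\mathbb Q[x,y]$ is a finite sum $\sum_{k\in\mathbb Z}\lambda_k(q)\tau^k$ with polynomials $\lambda_k$. If $g\notin\mathbb Q[q]$, then $\lambda_k\ne0$ for some $k\ge1$.*

*Proof.* For linear and parabolic pencils, $\mathbb Q[x,y]=\mathbb Q[\tau,q]$. For a hyperbolic pencil, write $g=\sum a_{ij}u^iu'^j$ with $a_{ij}\in\mathbb Q(\alpha)$. We have $u^iu'^j=q^i((\alpha-\alpha')\tau)^{j-i}$, so different pairs $(i,j)$ give different monomials in $q$ and $\tau$. Since $g$ is rational, $a_{ji}=a_{ij}'$. Thus either $g\in\mathbb Q[q]$, or $a_{ij}\neq0$ for some $j>i$. ∎

We use the following theorem of Lagarias [13]: *deciding whether a quadratic equation in two unknowns with integer coefficients has a solution in nonnegative integers is in NP.*

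**Lemma 2.5 (Pell Lemma).** *Let $(\tau,q)$ be a small pencil.*

1. *If an arc contains an integer point, then so does each of its tails. For small linear and parabolic arcs and small $T$, this point can be chosen small.*
2. *For every small $M>0$ and each sign, there is a small $z\in\mathbb Z^2$ with $\tau(z)>0$ and $\pm q(z)>M$.*
3. *Deciding whether a given arc with rational $c$ contains an integer point is in NP.*

*Proof.* (1) The linear case is clear. In the parabolic case, integrality of $\kappa x^2+bx+c$ depends only on $x$ modulo a common denominator of $\kappa$ and $b$.

In the hyperbolic case, $u$ maps $\mathbb Z^2$ bijectively onto $\Lambda-\beta$, where $\Lambda=\mathbb Z+\mathbb Z\alpha$. At integer points, $u'$ is the conjugate of $u$. Let $\mathcal O$ be the order $\{\xi\in\mathbb Q(\alpha):\xi\Lambda\subseteq\Lambda\}$, and choose an integer $D\ge1$ with $D\beta\in\Lambda$. The order has a unit $\varepsilon\in(0,1)$ of norm one. After passing to a power, $\varepsilon\equiv1\pmod{D\mathcal O}$. Then $(\varepsilon-1)\beta\in\Lambda$, so multiplication by $\varepsilon$ preserves $\Lambda-\beta$. The induced map on $\mathbb Z^2$ preserves $q$ and multiplies $\tau$ by $1/\varepsilon$. Iterating it proves the claim.

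(2) The set $\{\tau>0,\ \pm q>M\}$ contains a translate of $[0,1]^2$. This is clear for the first two types. For the third, the set contains the translated cone $\{\tau\ge1,\ \pm(\alpha-\alpha')u\ge M+1\}$. By Lemma 2.2, such a square exists within small distance of the origin. It contains an integer point.

(3) By (1), only the hyperbolic case remains. Take consecutive continued fraction convergents $b_1/a_1$ and $b_2/a_2$ of $\alpha$, both at distance less than $|\alpha-\alpha'|$ from $\alpha$. By Liouville's inequality, they can be chosen of polynomial size. The vectors $v_i=(a_i,b_i)$ form a lattice basis, the linear part of $\tau$ is positive on both, and $(1,\alpha)$ is interior to their cone.

Take a small integer point $p$ with $\tau(p)>0$. The set $p+\operatorname{cone}(v_1,v_2)$ lies in $\{\tau>0\}$. It contains a tail of $\Gamma_c$, because the point of $\Gamma_c$ with $\tau=t$ is $t(1,\alpha)+O(1)$. By (1), the arc contains an integer point if and only if

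$$q(p+k_1v_1+k_2v_2)=c$$

has a solution in nonnegative integers. Now apply [13]. ∎

### 2.3 Roots at infinity

Put $F=2f-1$. This polynomial has no integer zero, and at integer points $F<0$ is equivalent to $f\le0$. Over the field of Puiseux series in $1/x$ with algebraic coefficients, factor

$$F=a(x)\prod_j\,(y-\chi_j(x)).\tag{2}$$

We call the $\chi_j$ the *roots* of $F$. They converge for large $x$. Every semialgebraic function $\psi$ with $F(x,\psi(x))=0$ for large $x$ agrees eventually with a root that has real coefficients. The *degree* of a series is its largest exponent.

**Lemma 2.6 (Root Count).** *The number of indices $j$ with $\deg(\chi_j-\alpha x)<1$ is the multiplicity of $y-\alpha x$ in $h$. The sum of the degrees $\deg\chi_j$ that exceed $1$ is at most the multiplicity of $x$ in $h$. Moreover,*

$$\deg f=\deg a+\sum_j\max(1,\deg\chi_j).\tag{3}$$

*Proof.* Taking the part of highest total degree is multiplicative. For the factor $y-\chi_j$, this part is a nonzero multiple of $x^{\deg\chi_j}$ if $\deg\chi_j>1$. Otherwise it is $y-\alpha_jx$, where $\alpha_j$ is the coefficient of $x$ in $\chi_j$. All three claims follow from (2). ∎

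**Lemma 2.7 (Conjugation Lemma).** *Let $K\subset\mathbb R$ be a number field and $\theta\in K[x]$. Let $\psi_1\ne\psi_2$ be roots of $F$ with real coefficients, and let $c_ix^{e_i}$ be the leading term of $\psi_i-\theta\neq0$. Let $n_i$ be the denominator of $e_i$.*

1. *If $c_1c_2>0$, then $F$ has $n_1+n_2$ distinct roots, forming two groups of sizes $n_1$ and $n_2$, with $\deg(\chi-\theta)=e_i$ in group $i$.*
2. *If $e_1=e_2$ and $c_1=c_2\notin K$, then $F$ has four distinct roots with $\deg(\chi-\theta)=e_1$.*

*Proof.* (1) Let $\sigma$ be the automorphism that multiplies each monomial $x^e$ by $\exp(2\pi\sqrt{-1}\,e)$. It fixes $F$ and $\theta$. Consider the roots $\sigma^j\psi_i$ with $0\le j<n_i$. For fixed $i$, the series $\sigma^j\psi_i-\theta$ have distinct leading coefficients.

Suppose $\sigma^j\psi_1=\sigma^{k}\psi_2$. Then $e_1=e_2$ and $|c_1|=|c_2|$, so $c_1=c_2$. Hence $j=k$ and $\psi_1=\psi_2$, a contradiction.

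(2) Apply to the coefficients of $\psi_1$ and $\psi_2$ an automorphism of $\overline{\mathbb Q}$ that fixes $K$ and moves $c_1$. This gives two further roots. ∎

## 3 Division at Infinity

In this section $f$ is tame. By treating the four quadrants separately and changing signs, we may assume that the description of $S$ includes $x\ge0$ and $y\ge0$. Let $\mathcal G$ consist of $F$ and the nonzero polynomials in this description.

Apply cylindrical algebraic decomposition [2, Chapter 5] to $\mathcal G$ in the coordinates $(s,y)$, where $s=x+y$. The projection polynomials have bounded degree and polynomial size, so a small $R>0$ exceeds their real roots. For $s>R$, the zeros of $\mathcal G$ in the quadrant form continuous graphs

$$0=\xi_0(s)<\xi_1(s)<\dots<\xi_k(s)=s.$$

We call these graphs *branches*, and the open regions between consecutive branches *sectors*. Both are *cells*. Each polynomial in $\mathcal G$ has constant sign on each cell. Cells are definable, because a branch is the $j$th real root of a single polynomial of bounded degree.

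A branch is *conic* if one of the polynomials describing $S$ vanishes on it. On every other branch, $F$ vanishes. A cell is *relevant* if it lies in $S\cap\{F<0\}$. So a relevant cell $\Sigma$ is either a sector between two branches $\gamma_1\neq\gamma_2$, or a conic branch. In the second case we put $\gamma_1=\gamma_2=\Sigma$.

**Definition 3.1.** Let $\Sigma$ be a relevant cell and $(\tau,q)$ a pencil.

- $\Sigma$ is *thin* for the pencil if $q$ is bounded on $\Sigma$, and $\Sigma\cap\{\tau\le t\}$ is bounded for every $t$.
- $\Sigma$ is *wide* for the pencil if $f\notin\mathbb Q[q]$, and $\Sigma$ contains a tail of $\Gamma_c$ for every $c$ in an unbounded open interval $J$ whose endpoints are small or infinite.

**Theorem 3.2 (Thin/Wide Division).** *If $f$ is tame, every relevant cell is thin or wide for some small pencil.*

We first prepare two criteria. The *direction* of a branch is the limit of $z/(x+y)$ along it. All limits below exist in $[-\infty,\infty]$, because the functions are semialgebraic. The finite ones are small by Lemma 2.2.

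Call an affine function $\tau$ *adapted* to $\Sigma$ if two conditions hold:

- every set $\Sigma\cap\{\tau\le t\}$ is bounded;
- for large $t$, the line $\tau=t$ meets each $\gamma_i$ in one point, and meets $\Sigma$ in the open segment between these points (in the point itself if $\gamma_1=\gamma_2$).

Suppose both branches have direction $r$, and the linear part of $\tau$ is positive at $r$. Then $\tau$ is adapted. Indeed, $\tau(z)\to\infty$ as $z\to\infty$ in the closure of $\Sigma$, and $\tau$ is eventually strictly increasing on each branch. If $\Sigma$ is a sector and $t$ is large, then $\Sigma\cap\{\tau=t\}$ is nonempty, bounded and open in the line. Its boundary lies in the two points on the branches, so it is the segment between them.

**Criterion A.** *Suppose $\Sigma$ contains a tail of every arc of two small pencils $(\tau,q)$ and $(\tilde\tau,\tilde q)$, and $\det(\nabla q,\nabla\tilde q)\not\equiv0$. Then $\Sigma$ is wide for one of them.*

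Indeed, if the nonconstant $f$ belonged to both $\mathbb Q[q]$ and $\mathbb Q[\tilde q]$, the chain rule would make the determinant vanish identically. Take $J=\mathbb R$.

**Criterion B.** *Let $(\tau,q)$ be a small pencil with $\tau$ adapted, and let $\ell_i$ be the limit of $q$ along $\gamma_i$. Suppose that $\ell_i$ is finite whenever $\gamma_i$ is conic, and that $\ell_1,\ell_2$ are not the same infinity. Then $\Sigma$ is thin if both limits are finite, and wide otherwise.*

Since $q$ is affine on the lines $\tau=t$, two finite limits make $\Sigma$ thin. Otherwise the open interval $J$ between $\ell_1$ and $\ell_2$ is unbounded, and $\Sigma$ contains a tail of $\Gamma_c$ for each $c\in J$. A branch with an infinite limit is not conic. On it, $f=1/2$ while $q$ is unbounded, so $f\notin\mathbb Q[q]$.

*Proof of Theorem 3.2.* We distinguish cases by the directions of $\gamma_1$ and $\gamma_2$.

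**Case 1: The directions differ.** Choose two small rational directions strictly between them. Every half-line with one of these directions eventually lies in $\Sigma$. Criterion A applies to the two corresponding linear pencils.

**Case 2: The common direction has irrational slope $\alpha$.** The function $x$ is adapted, so the branches are eventually graphs $y=\psi_i(x)=\alpha x+o(x)$. Put $K=\mathbb Q(\alpha)$.

Suppose $\gamma_i$ is conic. The quadratic part of its equation vanishes at $(1,\alpha)$, so $\alpha$ is a quadratic irrational and this part is nondegenerate. The conic therefore has a rational center, and its equation takes the form

$$(y-\alpha x-\beta)(y-\alpha'x-\beta')=\text{const},\qquad\beta\in K.$$

The second factor is asymptotic to $(\alpha-\alpha')x$ on the branch. Hence

$$\psi_i=\alpha x+\beta+O(1/x),\qquad\beta\in K.\tag{4}$$

If neither branch is conic, then $\psi_1$ and $\psi_2$ are distinct roots of $F$. By Lemma 2.6 and tameness, $\alpha$ is again a quadratic irrational. In either event, tameness gives:

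$$\text{at most three roots of }F\text{ satisfy }\deg(\chi-\alpha x)<1.\tag{5}$$

Let $\beta_i=\lim(\psi_i-\alpha x)$.

*Case 2a: $\beta_1\ne\beta_2$.* Choose two small rationals $\beta$ strictly between them, and take the hyperbolic pencils with data $(\alpha,\beta)$. Their arcs have the form $y=\alpha x+\beta+O(1/x)$, so each has a tail in $\Sigma$. The difference $q-\tilde q$ is affine and nonconstant, while $\nabla q$ takes every value in $\mathbb R^2$. So Criterion A applies.

*Case 2b: $\beta_1=\beta_2=\beta$.* We claim that $\beta\in K$. If a branch is conic, this is (4). So assume that neither is.

If $\beta$ is infinite, both series $\psi_i-\alpha x$ have degree in $(0,1)$, and their leading coefficients have the same sign. Lemma 2.7(1) then gives at least four roots, contradicting (5). If $\beta$ is finite and not in $K$, Lemma 2.7(2) contradicts (5). This proves the claim.

Take the hyperbolic pencil with data $(\alpha,\beta)$. It is small, its $\tau$ is adapted, and

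$$\ell_i=(\alpha-\alpha')\lim x\,(\psi_i-\alpha x-\beta).$$

By (4), this limit is finite on conic branches. Suppose $\ell_1$ and $\ell_2$ are the same infinity. Then both $\psi_i$ are roots of $F$, and the series $\psi_i-\alpha x-\beta$ have degree in $(-1,0)$ and leading coefficients of the same sign. Lemma 2.7(1) again contradicts (5). So Criterion B applies.

**Case 3: The common direction is rational.** After a small unimodular change of coordinates, it is a positive multiple of $(0,1)$. Then $y$ is adapted, and $x=o(y)$ on both branches. We use the factorization (2) in the new coordinates. By Lemma 2.6 and tameness,

$$\sum_{\deg\chi_j>1}\deg\chi_j\le5.\tag{6}$$

The equation of a conic branch has no $y^2$ term, so it reads $y(b_1x+b_0)=g(x)$ with $\deg g\le2$. If $|x|\to\infty$ on the branch, then $y/|x|\to\infty$ forces $b_1=0$, $b_0\ne0$ and $\deg g=2$. Therefore:

$$\text{a conic branch has bounded }x,\text{ or lies on }y=\kappa x^2+bx+c\text{ with }\kappa,b,c\in\mathbb Q,\ \kappa>0.\tag{7}$$

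Let $k_i$ be the limit of $x|x|/y$ along $\gamma_i$. We may replace $x$ by $-x$ when convenient.

*Case 3a: $k_1\ne k_2$.* We may assume that two positive small rationals $\rho$ lie strictly between them. Take the parabolic pencils with $q=y-x^2/\rho$. Along each of their arcs, $x|x|/y\to\rho$. This function increases with $x$ on horizontal lines with $y>0$, so each arc has a tail in $\Sigma$. Also, $\partial q/\partial y=1$ and $q-\tilde q$ is a nonconstant polynomial in $x$. So Criterion A applies.

*Case 3b: $k_1=k_2\in\{0,\pm\infty\}$.* We claim that $x$ does not tend to the same infinity on both branches. Suppose it does, say to $+\infty$. By (7), neither branch is conic. So they are graphs of distinct roots of $F$, with leading terms $c_ix^{e_i}$ where $c_i>0$, $e_i>1$ and $e_i\neq2$.

Write $e_i=p_i/n_i$ in lowest terms. Then $p_i\ge3$. By Lemma 2.7(1) with $\theta=0$, the sum in (6) is at least

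$$n_1e_1+n_2e_2=p_1+p_2\ge6.$$

This contradiction proves the claim, and it excludes $k_i=\pm\infty$. Thus $k_1=k_2=0$, and by (7), $x$ is bounded on $\gamma_i$ if $\gamma_i$ is conic. Criterion B applies to the linear pencil $(\tau,q)=(y,x)$.

*Case 3c: $k_1=k_2$ is finite and nonzero.* We may assume that this value is $1/\kappa>0$. On each branch, $x$ is eventually an increasing unbounded function of $y$. Inverting these two functions shows that $x$ is adapted. The branches are graphs $y=\psi_i(x)\sim\kappa x^2$. By (6),

$$F\text{ has at most two roots of degree }2.\tag{8}$$

The number $\kappa$ is rational. This follows from (7) if a branch is conic, and otherwise from Lemma 2.7(2) and (8). Let $b_i=\lim(\psi_i-\kappa x^2)/x$.

If $b_1\ne b_2$, choose two small rationals $b$ strictly between them. Every arc of the pencils with $q=y-\kappa x^2-bx$ has a tail in $\Sigma$. Criterion A applies as in Case 3a.

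Now let $b_1=b_2=b$. If a branch is conic, then $b\in\mathbb Q$ by (7). The same holds if neither is conic. Indeed, an infinite $b$ gives two series $\psi_i-\kappa x^2$ with degree in $(1,2)$ and leading coefficients of the same sign, so Lemma 2.7(1) contradicts (8). A finite irrational $b$ contradicts (8) by Lemma 2.7(2).

Take the small parabolic pencil with $q=y-\kappa x^2-bx$. If $\gamma_i$ is conic, $q$ is eventually constant on it. Suppose $\ell_1$ and $\ell_2$ are the same infinity. Then both $\psi_i$ are roots of $F$, and the series $\psi_i-\kappa x^2-bx$ have degree in $(0,1)$ and leading coefficients of the same sign. Lemma 2.7(1) contradicts (8). So Criterion B applies. ∎

## 4 Quintic Minimization

Call an arc *descending* if it contains an integer point, has a tail in $S$, and satisfies $f\to-\infty$ as $\tau\to\infty$. By Lemma 2.5(1), a descending arc makes (1) unbounded.

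**Lemma 4.1 (Wide cells).** *If a relevant cell is wide for a small pencil, then there is a small descending arc.*

*Proof.* By Lemma 2.4,

$$f=\lambda(q)\tau^k+\text{terms with lower powers of }\tau,$$

where $k\ge1$ and $\lambda\ne0$. Choose a small $M>0$ that exceeds the absolute values of the real roots of $\lambda$ and of any finite endpoint of $J$. Lemma 2.5(2) gives a small integer point $z$ with $\tau(z)>0$, $c=q(z)\in J$ and $|c|>M$.

Since $\lambda(c)\ne0$, we have $|f|\to\infty$ along $\Gamma_c$. A tail of $\Gamma_c$ lies in the cell, hence in $S\cap\{f<1/2\}$. So $\Gamma_c$ is descending. ∎

**Theorem 4.2 (Division ⇒ Conics).** *Let $f$ be tame and let $S\subseteq\mathbb R^2$ be a quadratic region. There is a small $N$ such that one of the following holds.*

*(a) There is a small descending arc.*

*(b) Every $z\in S\cap\mathbb Z^2$ with $f(z)\le0$ and $\|z\|>N$ lies on a small arc that has a tail in $S$ and on which $f$ is constant.*

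*Proof.* It suffices to treat one quadrant. Suppose that (a) fails. By Theorem 3.2 and Lemma 4.1, each relevant cell $\Sigma$ is thin for a small pencil $(\tau,q)$.

The supremum of $|q|$ on $\Sigma$ is small by Lemma 2.2, and $q$ has small rational coefficients. So the values $c$ of $q$ on $\Sigma\cap\mathbb Z^2$ are rationals of uniformly polynomial size. By Lemma 2.2, there is one small $T>0$ such that, for all these $c$, every polynomial of $\mathcal G$ has constant sign on $\Gamma_c\cap\{\tau\ge T\}$.

The set $\Sigma\cap\{\tau\le T\}$ is bounded and definable. Choose a small $N\ge R$ that bounds the norms of its points, for every relevant $\Sigma$.

Let $z$ be as in (b). It lies in a relevant cell, and $\tau(z)>T$. So it lies on the small arc $\Gamma_{q(z)}$, and the tail starting at $z$ is contained in $S\cap\{f<1/2\}$. This arc is not descending, so $f$ has a finite limit along it.

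By Lemma 2.5(1), the arc contains integer points with $\tau\to\infty$. The values of $f$ at these points are integers and converge, so infinitely many of them are equal. On the arc, $f$ is a Laurent polynomial in $\tau$. Hence it is constant. ∎

*Proof of Theorem 1.1.* For the threshold problem and for part 3, replace $f$ by $f-\omega$.

*Part 2.* A descending arc proves unboundedness. Conversely, in case (b), every nonpositive feasible value of $f$ is its value at a small point or its constant value on a small arc. These values are uniformly small, so the problem is bounded below. An unbounded problem is therefore in case (a).

*Part 1.* By Theorem 4.2, a yes-instance of the threshold problem has a small solution, or a small arc that contains an integer point and has a tail in $S\cap\{f\le0\}$. The certificate is that solution, or that arc together with the certificate from Lemma 2.5(3). The condition on the tail is checked by Lemma 2.2. Lemma 2.5(1) shows that an accepted certificate implies a solution.

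For unboundedness, use a small descending arc, and check $f\to-\infty$ by Lemma 2.2. NP-hardness of the threshold problem is from [4, 15].

*Part 3.* Case (a) gives infinitely many solutions. So does any solution with $\|z\|>N$ in case (b).

*Part 4.* The polyhedron contains an integer point $z_0$ of polynomial size [19]. Replace $f$ by $f-f(z_0)$. Since the problem is bounded, (b) holds. An optimal point is therefore small, or lies on a small arc with a tail in $S$ on which $f$ is constant. Either way the optimal value is small.

In the second case, Lemma 2.2 lets us start the tail at a small $T$, and all its integer points are optimal. If the arc is linear or parabolic, one of them is small by Lemma 2.5(1). ∎

In particular, over a polyhedron the optimal value can be found by binary search with polynomially many calls to an NP oracle.

*Proof of Corollary 1.5.* Write $P$ as the sum of a polytope and a cone, both with generators of polynomial size [19, Chapter 10]. By Carathéodory's theorem and rounding down, every $z\in P\cap\mathbb Z^n$ has the form

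$$z=p+\sum_{i=1}^n k_iv_i,\qquad k_i\in\mathbb Z_{\ge0},$$

where $p\in P\cap\mathbb Z^n$ and $v_i\in\operatorname{rec}(P)\cap\mathbb Z^n$ have polynomial size.

Any three vectors $Wv_i$ satisfy a nontrivial integer relation with coefficients bounded in absolute value by some $\Delta$ of polynomial size. We may assume that one coefficient is negative. If three of the $k_i$ are at least $\Delta$, add this relation to them repeatedly until one drops below $\Delta$. This preserves $Wz$ and nonnegativity. Continue until at most two coefficients are at least $\Delta$, and absorb the other terms into $p$.

Thus $W(P\cap\mathbb Z^n)$ is a finite union of sets

$$\{W(p+k_1v_1+k_2v_2):k\in\mathbb Z_{\ge0}^2\}$$

with data of polynomial size. Guess $p,v_1,v_2$, check that $p\in P$ and $v_1,v_2\in\operatorname{rec}(P)$, and apply Theorem 1.1 in the variables $k_1,k_2$. ∎

## 5 Unboundedness over Polyhedra

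### 5.1 Quartics

**Lemma 5.1.** *Let $\deg f\le4$ and let $S$ be a polyhedron given by linear inequalities. If the proof of Theorem 3.2 finds a cell to be thin for a parabolic or hyperbolic pencil, then $f$ is bounded on that cell.*

*Proof.* Such a cell arises in Case 2b or Case 3c, with $\ell_1$ and $\ell_2$ finite. Conic branches are now rational half-lines, and these do not occur in those cases. So $\psi_1$ and $\psi_2$ are distinct roots of $F$. On the cell, for large $x$, we have $|y-\psi_i|\le|\psi_1-\psi_2|$.

In Case 3c, $\psi_1-\psi_2=O(1)$. By (3), $a$ is constant and there are no other roots. So $F$ is bounded on the cell.

In Case 2b, $\psi_1-\psi_2=O(1/x)$ and $y=O(x)$. By (3), the remaining factors in (2) have product $O(x^2)$. Again $F$ is bounded. ∎

*Proof of Theorem 1.2(1).* Let $w_1,\dots,w_k$ be the primitive integer linear forms that divide $h$, the linear part of a nonconstant constraint, $x$, or $y$. They can be listed in polynomial time. We perform two tests.

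(i) For every $M$, is there a real $z\in S$ with $f(z)<-M$ and $|w_j(z)|>M$ for all $j$?

(ii) Are there an index $j$ and an integer $c$ such that $f$ is unbounded below on the real set $S\cap\{w_j=c\}$?

Both tests take polynomial time by Lemma 2.2. For (ii), compute the set of real $c$ with this property and look for an integer in it. We claim that (1) is unbounded exactly when one of the tests succeeds.

If (ii) holds, then $f\to-\infty$ on a half-line in $S$ that contains infinitely many integer points.

Suppose (i) holds, and take witnesses for $M=1,2,\dots$. Infinitely many lie in one relevant cell. By Lemma 5.1, the proof of Theorem 3.2 does not find this cell thin for a nonlinear pencil. Nor does it find the cell thin for a linear pencil. In that case $q$ vanishes on the direction of a branch, so it divides the leading form of a member of $\mathcal G$ and is one of the $w_j$. But no $w_j$ is bounded on the cell. Hence the cell is wide, and Lemma 4.1 gives unboundedness.

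Conversely, suppose that (1) is unbounded and (i) fails for some $M$. Every feasible integer point with $f<-M$ then lies on one of the finitely many lines $w_j=c$ with $c\in\mathbb Z$ and $|c|\le M$. So (ii) holds. ∎

### 5.2 Quintics

The first step below is a folklore encoding of partition problems by products of primes. The second step moves the resulting question to infinity.

*Proof of Theorem 1.2(2).* Given positive integers $a_1,\dots,a_m$, it is NP-complete to decide whether there are signs $\varepsilon_i$ with $\sum\varepsilon_i=\sum\varepsilon_ia_i=0$ [9, SP12].

*Step 1: Balanced factorizations.* Let $a=\sum a_i$. Choose an integer $X\ge(4ma+1)^2$ of polynomial size that exceeds a sufficiently large absolute constant. Put $Y_i=X^4+4ma_iX^3$.

By Ingham's theorem [10], primes have density asymptotic to $1/\log Y$ in $[Y,Y+Y^{2/3}]$. Sampling and deterministic primality testing therefore find primes $p_i\in[Y_i,Y_i+X^3]$ in expected polynomial time. From $0\le w-\log(1+w)\le w^2/2$ for $w\ge 0$, we get

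$$|X\log(p_i/X^4)-4ma_i|\le1.$$

Let $N=\prod p_i$. The factorizations $N=xy$ in positive integers are obtained by assigning each $p_i$ to $x$ or to $y$, according to a sign $\varepsilon_i$. For $\eta=\log(x/y)$,

$$X\eta=4X\log X\sum\varepsilon_i+4m\sum\varepsilon_ia_i+E,\qquad|E|\le m.$$

So $|\eta|\le m/X$ if both sums vanish, and $|\eta|\ge3m/X$ otherwise.

We have $(x-y)^2/N=2\cosh\eta-2$. This is at least $\eta^2$, and it is at most $2\eta^2$ when $|\eta|\le1$. Put $s=\lfloor4m^2N/X^2\rfloor\le N$. The instance is a yes-instance exactly when

$$N=xy\quad\text{and}\quad(x-y)^2\le s\qquad\text{for some integers }x,y\ge1.\tag{9}$$

*Step 2: An indefinite form.* Put $B=N^3+N$, $A=B-2$, and

$$Q(x,y)=(x-y)^2+Bxy=x^2+Axy+y^2.$$

We claim that (9) holds if and only if $Q$ takes a value $v\in[BN,BN+s]$ at an integer point. One direction is immediate.

For the other, we first show that $v$ has a representation with $xy\ge0$. Suppose it has none, and choose a representation minimizing $|x|+|y|$. By symmetry, assume $x\ge-y>0$. The integer $\tilde x=-Ay-x$ satisfies $Q(\tilde x,y)=v$ and $x\tilde x=y^2-v<x^2$. By assumption $\tilde xy<0$. So $0<\tilde x<x$, contradicting minimality.

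Since $N^4<v<(N^2+1)^2$, the value $v$ is not a square. Hence $xy\ne0$, and we may take $x,y\ge1$. From $v<B(N+1)$ we get $xy\le N$. If $xy\le N-1$, then $v\le N^2+B(N-1)<BN$. So $xy=N$, and (9) follows.

*Step 3: The objective.* On $\{x\ge0\}$, consider the quintic

$$f=x\,(2Q-2BN+1)\,(2Q-2BN-2s-1).$$

If (9) fails, then $f\ge0$ at all feasible integer points. If (9) holds, start from a solution with $x\ge y$ and iterate the map $(x,y)\mapsto(Ax+y,-x)$. This map preserves $Q$ and the inequality $x\ge|y|$, and it multiplies $x$ by at least $A-1>1$. Along the orbit, $f\to-\infty$. ∎

## 6 Degree Six

*Proof of Theorem 1.3.* Let $\alpha$ be given by its minimal polynomial $p\in\mathbb Z[w]$ and an isolating interval. Put $G(x,y)=x^3p(y/x)$ and $A=|p'(\alpha)|>0$.

Given a rational $\varepsilon\in(0,1/2)$, compute a closed rational interval $I$, with $\alpha$ in its interior, on which

$$(1-\varepsilon)A|w-\alpha|\le|p(w)|\le(1+\varepsilon)A|w-\alpha|.$$

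Choose an integer $X\ge 1$ with $[\alpha-1/X,\alpha+1/X]\subseteq I$. Let $P_X$ be the polyhedron $\{x\ge X,\ y/x\in I\}$. On $P_X$,

$$(1-\varepsilon)\,x|y-\alpha x|\le\frac{|G(x,y)|}{Ax}\le(1+\varepsilon)\,x|y-\alpha x|.\tag{10}$$

For each integer $x\ge X$, the integer $y$ nearest to $\alpha x$ gives a point of $P_X$. Also, $m_\infty(\alpha)\le1$ by Dirichlet's theorem.

(1) For rational $c\ge0$, the condition $|G|\le cx$ on $P_X$ is one sextic inequality, $G^2-c^2x^2\le0$. It is also a pair of cubic inequalities. Feasibility implies that the infimum of $|G|/x$ over $P_X\cap\mathbb Z^2$ is at most $c$. Infeasibility implies that it is at least $c$. By (10), bisection approximates $\inf_{x\ge X}x\operatorname{dist}(x\alpha,\mathbb Z)$ within $2\varepsilon$. The terms with $x<X$ are computed directly.

(2) Fix $\varepsilon=1/3$. By (10), integer solutions of $G^2\le x$ in $P_X$ satisfy $|\alpha-y/x|=O(x^{-5/2})$. There are finitely many of them, by Roth's theorem [17]. Increase $X$ until the assumed algorithm reports infeasibility. Then (10) gives

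$$|\alpha-y/x|\ge\frac{3}{4A}\,x^{-5/2}$$

for all integers $x\ge X$ and $y$. Lower the constant to cover the finitely many $x<X$.

(3) Let $\ell$ be the lower limit of $|G|/x$ on $P_X\cap\mathbb Z^2$ as $x\to\infty$. If $G^2-c^2x^2$ is unbounded below on this set, then $\ell\le c$. If it is bounded below, then $\ell\ge c$. Bisection and (10) approximate $m_\infty(\alpha)$ within $2\varepsilon$. ∎

Corollary 1.4 now follows. Item 1 is [7], item 2 combines Theorem 1.1 with [15], and item 3 is Theorem 1.3(1).

## 7 Open Questions

1. Is quintic unboundedness in the plane NP-hard under deterministic reductions? Our reduction uses randomness only to find primes.
2. Is the planar sextic problem decidable with oracles for approximation problems on cubic irrationals and on curves such as $y^2=x^3$? In degree six, tameness fails only if $h$ is a multiple of the square of an irreducible cubic form, or of the sixth power of a rational linear form.
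3. What is the smallest dimension in which (1) is undecidable?
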